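# Tight Approximation Ratios for Query Resilience

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resilience of a database query is the least number of tuples whose deletion makes the query false. For self-join-free conjunctive queries it is known exactly when computing it is NP-hard. How well the hard cases can be approximated has remained open.

We show that the min-marginals with which Wald and Globerson analyse a set-cover LP over a tree can also round such an LP. This gives ratio $\ell/2$, where $\ell$ is the number of leaves of a junction tree of the query. We then prove that, under the Unique Games Conjecture, every ratio below $\alpha/2$ is NP-hard, where $\alpha$ is the size of the largest generalized triad. The bounds meet for all γ-acyclic queries and all queries that no atom disconnects, including cycles, cliques and Loomis–Whitney joins. In particular, the optimal ratio for the triangle query is $3/2$, and no NP-hard query admits a better one.

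## 1 Introduction

An answer to a query may rest on one fact or on thousands. Resilience measures this by the cheapest set of tuples whose removal destroys every derivation of the answer. It is the optimization problem behind deletion propagation and causal explanations in databases.

Freire et al. [2] proved that the resilience of a self-join-free conjunctive query is NP-hard if the query contains a structure called a *triad*, and polynomial otherwise. They left the approximation of the hard cases as an open problem [2, §7]. The general guarantees available since then depend only on the number $m$ of atoms.

An example shows why $m$ is the wrong parameter. If the query is a path, resilience is a minimum cut, however long the path is. Now glue three long paths at a common end. The problem becomes NP-hard, and the known ratio grows with the length of the paths. We will see that the true ratio is $3/2$.

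Our starting point is the work of Wald and Globerson [1] on bounding probabilities from tree-structured marginals. They use min-marginals along the tree to identify their problem with a set-cover LP, which on a chain is a maximum flow. Resilience is an integer covering problem of the same shape, with tuples in the role of local assignments. We use min-marginals to round its LP, at a loss that depends only on the number of leaves. We also prove a lower bound for every query, and show that the two bounds coincide on large classes.

## 2 Problem Setup

A query $Q$ is a conjunction of atoms, with no relation name used twice. Atom $e$ has a nonempty set $\mathrm{var}(e)$ of distinct variables. Let $G$ be the graph that joins two variables when they share an atom. We assume $G$ is connected, since otherwise resilience is a minimum over components.

A *witness* in a database $D$ is an assignment $\omega$ to the variables such that each restriction $\omega_e$ is a tuple of the relation of $e$. A nonempty set of atoms is declared *endogenous*, and only their tuples may be deleted. The other atoms are *exogenous*.

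Our results hold for arbitrary costs (bag semantics) and for unit costs (set semantics). With unit costs, an atom that contains all variables of another endogenous atom can be made exogenous without changing the optimum. In that model we follow [2] and assume this has been done.

### 2.1 The Approximate Resilience Problem

The query is fixed and $D$ is the input. Let $\mathrm{res}(D)$ be the least cost of a set of endogenous tuples meeting every witness. Its relaxation is

$$\mathrm{lp}(D)=\min\Big\{\sum_t \mathrm{cost}(t)\,\delta(t)\ :\ \delta\ge0,\ \sum_{e\text{ endogenous}}\delta(\omega_e)\ge1\text{ for every witness }\omega\Big\}.$$

We seek the best polynomial-time approximation ratio, and the integrality gap $\sup_D \mathrm{res}(D)/\mathrm{lp}(D)$.

Say that $e$ *separates* $f$ from $g$ if no path in $G-\mathrm{var}(e)$ joins a variable of $f$ to a variable of $g$. Every atom meets at most one component of $G-\mathrm{var}(e)$.

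**Definition 1.** A set of endogenous atoms is *asteroidal* if no member separates two others. Let $\alpha(Q)$ be the largest size of such a set. A triad is an asteroidal set of size three.

**Definition 2.** A *junction tree* is a tree whose nodes are the endogenous atoms and possibly some auxiliary inner nodes, such that $e$ separates $f$ from $g$ whenever $e$ lies between them. Let $\ell(Q)$ be the least number of leaves of a junction tree.

By convention both numbers are at least 2. The members of an asteroidal set are the leaves of the subtree they span, so $\alpha\le\ell$. A star shows that $\ell\le\max(2,m)$.

## 3 Related Work

Makhija and Gatterbauer [3] study the LP above, show that it is exact for the tractable queries, and round it with ratio $m$. Since witnesses form an $m$-partite hypergraph, Lovász's threshold rounding [4] improves this to $m/2$. Recent work such as [5] concerns exact complexity with self-joins.

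Lovász's ratio is optimal for general partite hypergraphs, both as an integrality gap [6] and under the Unique Games Conjecture (UGC) [7]. Those results describe the query $A_1(x_1),\dots,A_k(x_k),W(x_1,\dots,x_k)$. There the atoms $A_i$ share no variables and $W$ lists the hyperedges. The triangle query has neither feature. Guruswami and Sandeep [8] point out the lack of hardness techniques for covering problems of this kind. A proof of the UGC was recently announced [9]. We keep it as an explicit hypothesis.

The parameters $\ell$ and $\alpha$ adapt the leafage and asteroidal number of a chordal graph, which are compared by Lin, McKee and West [10].

Our reduction draws on several known tools: secret sharing by generalized inner products [11, 12], private simultaneous messages [13], the dense model theorem [14], and regularization by random sampling [15].

## 4 Approximating Resilience

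We first describe the algorithm and then the lower bound. The proofs are collected at the end.

### 4.1 From Min-Marginals to Cuts

Root an optimal junction tree at a leaf $\rho$, and let $\delta$ solve the LP. For an endogenous atom $e$ and a tuple $t$ of $e$ used by some witness, define the min-marginal

$$\lambda_e(t)=\min_{\omega:\ \omega_e=t}\ \sum_{f\text{ at or below }e}\delta(\omega_f).$$

On a chain this is the distance from the source in a flow network. On a tree we give each atom a random threshold $\theta_e$ and

$$\text{delete }t\quad\text{if}\quad\lambda_e(t)-\delta(t)<\theta_e\le\lambda_e(t).\tag{1}$$

The thresholds must add up along the tree, and each must be spread over an interval of length $2/\ell$. These two requirements can be met together.

**Theorem 4.1.** For every query, a deterministic polynomial-time algorithm finds a deletion set of cost at most $\frac{\ell(Q)}2\,\mathrm{lp}(D)$.

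### 4.2 From Hypergraph Covers to Arbitrary Queries

**Theorem 4.2.** Let $\alpha(Q)\ge3$. The integrality gap is at least $\alpha(Q)/2$. Under the UGC, approximating resilience within any constant factor below $\alpha(Q)/2$ is NP-hard.

The first step isolates one family of queries. The Loomis–Whitney query $\mathrm{LW}_k$ has variables $y_1,\dots,y_k$ and $k$ endogenous atoms, of which the $i$-th omits only $y_i$. We call the tuples of that atom *faces of type $i$*. The triangle query is $\mathrm{LW}_3$.

**Lemma 4.3.** Let $k=\alpha(Q)\ge3$. A unit-cost database $D$ for $\mathrm{LW}_k$ can be turned in polynomial time into a database $D'$ for $Q$ with $\mathrm{res}(D')=\mathrm{res}(D)$ and $\mathrm{lp}(D')\le\mathrm{lp}(D)$.

The main step shows that $\mathrm{LW}_k$ can imitate any partite hypergraph of bounded degree. Write $\tau$ and $\tau^*$ for the integral and fractional vertex cover numbers.

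**Theorem 4.4.** Fix $k\ge3$, $\Delta$ and $\varepsilon>0$. Given a $k$-partite $k$-uniform hypergraph $H$ with all degrees in $[1,\Delta]$, one can compute in polynomial time a unit-cost database $D$ for $\mathrm{LW}_k$ and a number $\Pi$ such that

$$(1-\varepsilon)\tau(H)\le\mathrm{res}(D)/\Pi\le(1+\varepsilon)\tau(H),\qquad \mathrm{lp}(D)/\Pi\le(1+\varepsilon)\tau^*(H).$$

We label faces by vertices of $H$, and meet two difficulties. Faces overlap, so a deletion set could use their common variables to coordinate its choices. We prevent this by secret-sharing each label among the variables of its face. Also, no atom sees all the variables, so unintended witnesses could appear. We prevent this by letting the last atom check the other labels without learning them.

## 5 Closed Form Ratios

A connected query is *γ-acyclic* if its atom–variable incidence graph can be reduced to one vertex by repeatedly deleting a vertex of degree one, or one of two vertices with the same neighbourhood. This is one of the equivalent definitions in [16]. It includes every tree-shaped query with unary and binary atoms.

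**Lemma 5.1.** We have $\ell(Q)=\alpha(Q)$ in each of the following cases:

1. $G-\mathrm{var}(e)$ is connected or empty for every endogenous atom $e$.
2. $Q$ is γ-acyclic.

Combining the lemma with Theorems 4.1 and 4.2 gives our main result.

**Theorem 5.2.** For these queries the integrality gap is exactly $\alpha(Q)/2$. This ratio is achieved in polynomial time. Under the UGC, no smaller constant is achievable unless P = NP.

| Query | Optimal ratio |
|---|---|
| Triangle | $3/2$ |
| Cycle of length $k\ge3$ | $k/2$ |
| Clique on $t\ge3$ variables | $t(t-1)/4$ |
| $\mathrm{LW}_k$, $k\ge3$ | $k/2$ |
| Tree with $k\ge2$ leaves and an endogenous unary atom on every variable | $k/2$ |

The dichotomy of [2] also becomes a gap theorem.

**Corollary 5.3.** Assume the UGC and set semantics. For every self-join-free conjunctive query, resilience is either in P or NP-hard to approximate within any constant below $3/2$. The constant is best possible.

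## 6 Discussion

Min-marginals extend the minimum-cut algorithm from chains to junction trees, at a loss of half the number of leaves. For γ-acyclic queries and the standard cyclic ones, this loss is unavoidable.

For the remaining queries we only place the optimal ratio between $\alpha/2$ and $\ell/2$, and these can differ. Take endogenous atoms $A_1(p),A_2(q),B_1(z,u),B_2(z,v),C(w)$ and exogenous atoms $V(z,p,q),W(z,u,v,w)$. Here $\alpha=3$. Each of $B_1,B_2,C$ forms a triad with $A_1,A_2$, so a tree with three leaves would have all three on one leg. But they form a triad themselves, so $\ell\ge4$. The exact ratio for such queries remains open.

# Proofs

## A Proof of Theorem 4.1

Let $\mathrm{ch}(e)$ be the set of atoms below $e$ with no other atom in between. We claim that every witness satisfies

$$\lambda_e(\omega_e)\le\delta(\omega_e)+\sum_{f\in\mathrm{ch}(e)}\lambda_f(\omega_f).\tag{2}$$

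Take $f\in\mathrm{ch}(e)$ and a witness $\omega'$ attaining $\lambda_f(\omega_f)$. Overwrite $\omega$ by $\omega'$ on the components of $G-\mathrm{var}(f)$ that meet atoms below $f$. The two witnesses agree on $\mathrm{var}(f)$ and every atom meets at most one component, so the result is a witness. Atoms below $f$ now use the tuples of $\omega'$. All other endogenous atoms keep theirs, by Definition 2. Doing this for each $f$ in turn proves (2).

Insert auxiliary nodes so that every node has at most two children. Draw $U_\rho$ uniformly from $(-1,1)$. A node with one child passes its value down. A node $v$ with two children draws an independent uniform sign $\sigma$ and passes down $(U_v+\sigma)/2$ and $(U_v-\sigma)/2$. These two values are again uniform on $(-1,1)$, and they sum to $U_v$.

Let $n_v$ count the childless nodes at or below $v$, and set $\theta_v=(n_v+U_v)/\ell$. Every threshold is positive, and at a node with children it is the sum of their thresholds. Also $\theta_\rho<1$, since $n_\rho=\ell-1$.

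Each threshold has density at most $\ell/2$, so rule (1) deletes $t$ with probability at most $\ell\,\delta(t)/2$.

Suppose a witness $\omega$ survives. We show from the bottom up that $\lambda_e(\omega_e)<\theta_e$. By (2) and induction, $\lambda_e(\omega_e)-\delta(\omega_e)<\theta_e$. Since $\omega_e$ was not deleted, the claim follows. At the root this contradicts $\lambda_\rho(\omega_\rho)\ge1$, which holds because $\delta$ is feasible.

Finally, there are $2^{\ell-2}$ sign patterns, and for each the output changes at only $O(|D|)$ values of $U_\rho$. We try all outputs and keep the cheapest. ∎

## B Proof of Lemma 5.1

**Case 1.** Order the endogenous atoms by inclusion of their variable sets, breaking ties arbitrarily. Every antichain is asteroidal, so Dilworth's theorem gives a partition into at most $\alpha$ chains. Join the largest atoms of the chains to one auxiliary centre, unless there is only one chain. If $e$ lies between $f$ and $g$, it contains all variables of one of them, and hence separates them.

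**Case 2.** We construct a junction tree whose leaves are asteroidal.

*The root.* Choose an endogenous atom $\rho$ maximizing $\sum_K3^{|K|}$, summed over the components $K$ of $G-\mathrm{var}(\rho)$. It has the following property, for endogenous $e,f$.

(R) If neither of $e,f$ separates the other from $\rho$, then $\rho$ does not separate them.

Suppose it does. Let $K_e,K_f$ be the components they meet, taken empty if there is none, with $|K_e|\le|K_f|$. Replace $\rho$ by $e$. Every component other than $K_e$ stays inside a component, and merging components does not decrease the sum. If $K_f\ne\emptyset$, its new component also contains a variable of $\rho$. This gains at least $2\cdot3^{|K_f|}$, while at most $3^{|K_e|}$ is lost. If $K_f=\emptyset$, nothing is lost and a variable of $\rho$ is gained. Both cases contradict maximality.

*A decomposition.* Run the reduction of the incidence graph. Each remaining vertex represents a set of original vertices with a subset of *active* ones. Initially both sets consist of the vertex itself. When a twin is deleted, unite the two sets and the two active subsets. When a vertex of degree one is deleted, add its set to its neighbour's and keep only the neighbour's active subset. By induction, the original edges between two sets are all pairs of active vertices if the representatives are adjacent, and there are none otherwise.

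Record the merges as a tree $\mathcal S$ whose inner nodes have degree three, with the last merge as an edge. Each edge of $\mathcal S$ splits the original vertices into a *side* $X$ and its complement. The crossing incidences form a complete bipartite graph between some atoms of one side and a nonempty set $\Sigma_X$ of variables of the other. So $\Sigma_X$ is a clique of $G$, and any atom containing it separates the atoms in $X$ from those outside. Two further facts are needed.

(S1) If an atom $e\notin X$ does not contain $\Sigma_X$, then every atom $f\in X$ is joined to $\Sigma_X\setminus\mathrm{var}(e)$ in $G-\mathrm{var}(e)$.

To see this, follow a path in the incidence graph from $f$ up to its first crossing edge. If the crossing atoms lie in $X$, the path avoids $\mathrm{var}(e)$ and reaches an atom containing $\Sigma_X$. Otherwise $e$ is not a crossing atom, so it has no variable in $X$, and the path reaches $\Sigma_X$.

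(S2) At an inner node of $\mathcal S$, the three sets $\Sigma$ are equal, or one is the disjoint union of the other two. In the second case, each atom on the side of the largest set contains all of that set or none of it. The atoms on either remaining side avoid the set of the other remaining side.

This is read off from the merge. Deleting an atom gives the first case, and deleting a variable gives the second.

*The tree.* Root $\mathcal S$ at $\rho$. For each side $X\not\ni\rho$ we build a rooted tree $T_X$, possibly empty, on its endogenous atoms and some auxiliary nodes. Its childless nodes, called *tips*, are atoms. We maintain two properties:

- (a) Each atom has at most one child, and separates the atoms below it from the remaining endogenous atoms.
- (b) Either $T_X$ is *flat*, meaning a possibly empty downward path of atoms that all contain $\Sigma_X$, or no tip contains $\Sigma_X$.

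A side with one vertex is flat. Now let $Z=X\cup Y$ at an inner node. Call $X$ *stackable* if $T_X$ is flat and $\Sigma_X\supseteq\Sigma_Y\cup\Sigma_Z$, and likewise for $Y$.

If $X$ is not stackable, no tip of $T_X$ contains $\Sigma_Y$ or $\Sigma_Z$. When the three sets are equal, this is (b). When $\Sigma_X$ is strictly largest, the tips avoid it by (b) and (S2). Otherwise they avoid the other small set, which lies in both $\Sigma_Y$ and $\Sigma_Z$.

If one side, say $X$, is stackable, hang $T_Y$ below the path $T_X$. If neither is, hang the nonempty trees, if any, from a new auxiliary node. Property (a) is kept because the stacked atoms contain $\Sigma_Y$. Property (b) is kept because either $T_Z$ is flat or all its tips come from sides that are not stackable.

Put $\rho$ on top of the final tree. By (a) the result is a junction tree.

Two of its tips $e\in X$ and $f\in Y$ first meet at a node where neither side is stackable. Apply (S1) to $Y$ and to the complement of $Z$. Since $\Sigma_Y\cup\Sigma_Z$ is a clique, $e$ does not separate $f$ from $\rho$. Thus all other leaves meet one component of $G-\mathrm{var}(e)$. Together with (R), this shows that the leaves are asteroidal. ∎

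## C Notation and Tools for the Lower Bound

For a function $F$ of independent variables $(z_j)_{j\in J}$, put

$$\|F\|_\square^{2^{|J|}}=\mathbb E\prod_{\eta\in\{0,1\}^J}F(z^\eta),$$

where $z^0,z^1$ are independent copies and $z^\eta=(z_j^{\eta_j})_j$. Repeated Cauchy–Schwarz gives the standard inequality

$$\Big|\mathbb E\,F\prod_{j\in J}t_j\Big|\le\|F\|_\square\quad\text{if }|t_j|\le1\text{ and }t_j\text{ does not depend on }z_j.\tag{3}$$

For vectors over a finite field, write $\langle v_1,\dots,v_m\rangle=\sum_i\prod_jv_j(i)$.

**Lemma C.1.** Fix $m,n\ge1$ and $L\ge2n^m+2$. Let $Y_j^l\in\mathbb F_q^L$, for $j\le m$ and $l\le n$, be independent and uniform. Fix an array $\gamma\in\mathbb F_q^{[n]^m}$. For $I\subseteq[n]^m$ put

$$W_I=q^{|I|}\,\mathbf 1\big[\langle Y_1^{l_1},\dots,Y_m^{l_m}\rangle=\gamma_l\text{ for all }l\in I\big].$$

Then $\mathbb EW_I=1+O(1/q)$. If $I=\prod_j[n_j]$ and $|F|\le1$ depends only on the $Y_j^l$ with $l\le n_j$, then $\mathbb E\,FW_{[n]^m}=\mathbb E\,FW_I+O(1/q)$.

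*Proof.* Let $\chi$ be a nontrivial additive character. For a nonzero array $\Lambda$ of any size, put $\chi_\Lambda=\chi\big(\sum_l\Lambda_l\langle Y_1^{l_1},\dots,Y_m^{l_m}\rangle\big)$. Its mean factors over the $L$ coordinates. Each factor is the probability that fixing the last $m-1$ arguments of the multilinear form $\Lambda$ leaves the zero form. By Schwartz–Zippel, $\mathbb E\chi_\Lambda\le(m/q)^L$. Expanding $W_I$ in characters gives the first claim.

In the expansion of $W_{[n]^m}$, the terms supported in $I$ sum to $W_I$. For any other term, apply Cauchy–Schwarz and duplicate the vectors with $l>n_j$. This gives $|\mathbb E F\chi_\Lambda|^2\le\mathbb E\chi_{\Lambda'}$ for a nonzero array $\Lambda'$. These terms total at most $q^{n^m}(m/q)^{L/2}=O(1/q)$. ∎

**Lemma C.2 (dense model theorem, see [14]).** For every $\varepsilon\in(0,1)$ there is $\delta\in(0,\varepsilon]$ with the following property. Let $\mathcal T$ be a family of $[0,1]$-valued functions on a finite probability space, containing 1 and closed under products. Suppose $\nu\ge0$ and $|\mathbb E(\nu-1)T|\le\delta$ for all $T\in\mathcal T$. Then for every $[0,1]$-valued $f$ there is a $[0,1]$-valued $g$ with $|\mathbb E(\nu f-g)T|\le\varepsilon$ for all $T\in\mathcal T$.

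*Proof.* Otherwise the minimax theorem gives $\phi$ in the closed convex hull of $\pm\mathcal T$ with $\mathbb E(\nu f-g)\phi>\varepsilon$ for all $g$. Taking $g=\mathbf 1[\phi>0]$ yields $\mathbb E(\nu-1)\phi_+>\varepsilon$. Approximate $t_+$ on $[-1,1]$ within $\varepsilon/6$ by a polynomial whose coefficients have absolute sum $C$. Then $\varepsilon<\varepsilon/2+C\delta$, which fails for small $\delta$. ∎

## D Proof of Theorem 4.4

Let $H$ have parts $V_1,\dots,V_k$, vertex set $V$ and edge set $E$. Put $r=k-1$. An integer $M$ will be fixed at the end, and *bounded* means bounded in terms of $k,\Delta,M$.

Take the least prime $p$ exceeding both $|V|$ and a sufficiently large constant. Identify $V$ with a subset of $\mathbb F_p$. All $o(1)$ terms tend to zero as $p\to\infty$, uniformly in $H$ and in the deletion set.

### D.1 The Construction

**Checking an edge.** Let $c=k\Delta$. For $a\in V_1\cup\dots\cup V_r$, let $\mathrm{code}(a)\in\mathbb F_p^c$ list all edges through $a$, with repetitions up to length $\Delta$. For $h=(h_1,\dots,h_k)\in E$, let $\mathrm{code}(h)$ be the $l$-th unit vector of $\mathbb F_p^c$, where $l\le\Delta$ is a position of $h$ in the list of $h_1$.

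Given $b^1,\dots,b^k\in\mathbb F_p^c$, read $b^1$ as a list $u^1,\dots,u^\Delta\in\mathbb F_p^k$, and put $u=\sum_{l\le\Delta}b^k_lu^l$. Let $\Phi(b)$ be the vector consisting of $u_k$ followed by the checks

$$b^k_lb^k_{l'}\ \ (l<l'\le\Delta),\qquad\sum_{l\le\Delta}b^k_l-1,\qquad u_i-b^i_i\ \ (i\le r).$$

Regard $\Phi(b)$ as an element of an extension $\mathbb F_q$ of bounded degree, using a basis that starts with 1. Then $\Phi(b)\in\mathbb F_p$ exactly when all checks vanish. The first two kinds of check force $u$ to be an entry of the list. Hence:

- (E1) If $b^i=\mathrm{code}(a_i)$ with $a_i\in V_i$ for all $i\le r$, and $\Phi(b)=a_k\in V_k$, then $(a_1,\dots,a_k)\in E$.
- (E2) For $h\in E$, we have $\Phi(\mathrm{code}(h_1),\dots,\mathrm{code}(h_r),\mathrm{code}(h))=h_k$.

**Sharing.** There are $r$ players. For $i\in[k]$ let $J_i=[r]\setminus\{i\}$, so $J_k=[r]$. The *block* $x^i$ gives each player $j\in J_i$ a share $x^i_j$, consisting of $c$ vectors over $\mathbb F_p$ of length $2^{r+1}+2$. The secret $b^i(x^i)\in\mathbb F_p^c$ consists of the $c$ inner products taken across these players. Player $j$'s *input* is $x_j=(x^i_j)_{i\ne j}$. Put

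$$\Psi(x_1,\dots,x_r)=\Phi(b^1(x^1),\dots,b^k(x^k)).$$

For $a\in V_i$ with $i\le r$, let $\nu_a=p^c\,\mathbf 1[b^i(x^i)=\mathrm{code}(a)]$. For $h\in E$, define $\nu_h$ in the same way from block $k$. By Lemma C.1 with $n=2$, the product of any such $\nu$ over any set of corners $\eta$ has mean $1+o(1)$. Therefore

$$\mathbb E\nu=1+o(1),\qquad\|\nu-1\|_\square=o(1),\qquad\|\nu+1\|_\square=O(1).\tag{4}$$

**Encoding.** For the analysis, allow extra inputs $*_a$ with $a\in V_k$. If some argument of $\Psi$ is starred, define its value as the subscript of the first star.

The original $\Psi$ has boundedly many monomials. The extension adds $r$ products of one-player functions, one for each position of the first star. So for a bounded $d$ there are maps $\psi_j$ into $\mathbb F_q^d$ with $\Psi(x)=\langle\psi_1(x_1),\dots,\psi_r(x_r)\rangle$.

Let $t=\Delta M+2$. For a *seed* $s_j\in\mathbb F_q^t$, form the vector $(\psi_j(x_j),x_j,s_j)$, with middle part zero for a star. Let $n$ be its length, and put $L=2n^r+2$.

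A *key* $w$ is a tuple of injective linear maps $w_j:\mathbb F_q^n\to\mathbb F_q^L$ such that, for all $v_1,\dots,v_r$,

$$\langle w_1v_1,\dots,w_rv_r\rangle=\sum_{i\le d}\prod_jv_j(i).$$

The *encoding* of $(x_j,s_j)$ is $y_j=w_j(\psi_j(x_j),x_j,s_j)$. Thus $\langle y_1,\dots,y_r\rangle=\Psi(x)$.

**Lemma D.1.** Keys exist. Give each player a nonempty list of at most $t$ inputs, with repetitions allowed. Encode all of them with one uniform key and independent uniform seeds. The resulting law is within total variation $o(1)$ of the uniform law on families of vectors whose inner products equal the corresponding values of $\Psi$.

*Proof.* With probability $1-o(1)$, each player's seeds are linearly independent. Fix such seeds, and extend each player's vectors to a basis of $\mathbb F_q^n$. Linear maps correspond to the images $Y_j^l$ of these bases, and the key identity prescribes all $n^r$ inner products of the images.

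By Lemma C.1 this event has probability $(1+o(1))q^{-n^r}$, and conditionally on it the listed vectors have the stated law. Injectivity fails with probability $O(q^{n-L})$ before conditioning, and so with probability $o(1)$ after it. ∎

**The database.** Let $y_1,\dots,y_r$ range over $\mathbb F_q^L$, and let $y_k=w$ range over the keys.

- A face of type $k$ with label $a\in V_k$ is a tuple with $\langle y_1,\dots,y_r\rangle=a$.
- A face of type $i\le r$ with label $a\in V_i$ consists of a key and the encodings of unstarred pairs $(x_j,s_j)$, $j\in J_i$, such that $b^i(x^i)=\mathrm{code}(a)$. These pairs are determined by the face, since keys are injective.

All dimensions are bounded, so the database has polynomial size.

Let $N_k=q^{rL-1}$. For $i\le r$, let $N_i$ be $p^{-c}$ times the number of tuples $(w,(x_j,s_j)_{j\in J_i})$ with unstarred inputs. For now, give each face of type $i$ cost $1/N_i$. By Lemma C.1, the faces with any one label have total cost $1+o(1)$.

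In a witness, each $y_j$ with $j\le r$ is an encoding, because $r\ge2$. By (E1), the $k$ labels form an edge of $H$. So every integral or fractional cover of $H$ lifts to the database, which gives both upper bounds.

### D.2 From a Deletion Set to a Cover

Fix a deletion set that meets every witness. Let $f_i$ be the indicator of being a surviving face of type $i$, so that $f_1\cdots f_k\equiv0$. Let $m_a$ be the total cost of the surviving faces with label $a$.

Choose a key, unstarred inputs $x$ and seeds $s$ uniformly and independently. Let $y_j$ be the encodings. For each $a\in V_k$, $j\le r$ and $l\in[M]$, also encode $*_a$ with a fresh seed, obtaining $y_j^{a,l}$. Put $y_j^{a,0}=y_j$. Let $\xi$ denote the key together with the fresh seeds.

We will construct functions $g_a(\xi,x,s)\in[0,1]$ such that, for a small $\zeta$,

$$\mathbb Eg_a\ge m_a-\zeta\ \ (a\in V),\qquad\mathbb E\prod_{i\le k}g_{h_i}\le\zeta\ \ (h\in E).\tag{5}$$

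**Step 1: vertices of $V_k$.** Fix $a\in V_k$. Let $(Y_j^l)$, $j\le r$, $0\le l\le M$, be uniform subject to all inner products being $a$. Put $F_l=f_k(Y_1^{l_1},\dots,Y_r^{l_r})$. Let $\mathcal F_N$ be generated by the $F_l$ with $l\in\{0,\dots,N\}^r\setminus\{0\}$, and let $P_N=\mathbb E[F_0\mid\mathcal F_N]$.

Martingale increments are orthogonal, so some $N<M$ has $\mathbb E(P_{N+1}-P_N)^2\le1/M$. Write $P_N$ as a $[0,1]$-valued function of the generators of $\mathcal F_N$. Define $g_a$ by applying that function to the values $f_k(y_1^{a,l_1},\dots,y_r^{a,l_r})$.

For $\eta\in\{0,1\}^r$, obtain $R_\eta$ from $F_0-P_N$ by replacing $Y_j^0$ with $Y_j^{N+1}$ wherever $\eta_j=1$. For $\eta\ne0$, the variable $R_\eta$ is $\mathcal F_{N+1}$-measurable and bounded by 1. Hence

$$\mathbb E\prod_\eta R_\eta=\mathbb E\,(P_{N+1}-P_N)\prod_{\eta\ne0}R_\eta\le M^{-1/2}.$$

Now fix $x$ with $\Psi(x)=a$. Apply Lemma D.1 to lists of length $M+1$ that have $x_j$ in positions $0$ and $N+1$, and $*_a$ elsewhere. With Jensen's inequality, and the box norm taken in the seeds $s_1,\dots,s_r$, we obtain

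$$\mathbb E_\xi\|f_k-g_a\|_\square\le\varepsilon_1+o(1),\qquad\varepsilon_1=M^{-1/2^{r+1}}.\tag{6}$$

**Step 2: the other vertices.** Fix $i\le r$ and $a\in V_i$. Let $\kappa_a$ list all values $f_k(y_1^{a',l_1},\dots,y_r^{a',l_r})$ in which $l_i\ge1$ and $a'\in V_k$ shares an edge with $a$. This list has bounded length and does not depend on $(x_i,s_i)$.

For an edge $h$, the function $g_{h_k}$ is determined by $\kappa_{h_1},\dots,\kappa_{h_r}$. So, for a bounded $B$,

$$g_{h_k}\text{ is a sum of at most }B\text{ terms }\prod_{i\le r}\mathbf 1[\kappa_{h_i}=v_i],\text{ with coefficients in }[0,1].\tag{7}$$

Put $z_j=(x^i_j,s_j)$ for $j\in J_i$. The *context* consists of $\xi$ and the other shares of the players in $J_i$. Given the context, $f_i$, $\nu_a$ and $\kappa_a$ are functions of $z$.

A *test* is a function $\mathbf 1[\kappa_a\in S]\prod_{j\in J_i}t_j$, where $S$ is a set of values and $t_j(z)\in[0,1]$ does not depend on $z_j$. Tests are closed under products. We claim that for every value of the other shares,

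$$\mathbb E_\xi\sup_T|\mathbb E_z(\nu_a-1)T|=o(1).\tag{8}$$

There are boundedly many sets $S$. By (3), it suffices to show that $\mathbb E_\xi\|(\nu_a-1)\mathbf 1[\kappa_a\in S]\|_\square^{2^{|J_i|}}=o(1)$ for each of them. This quantity is the mean, over two copies of block $i$, of

$$P\cdot\prod_\eta(\nu_a(x^{i,\eta})-1).$$

Here $P$ is the probability, over $\xi$ and both copies of the seeds, that $\kappa_a\in S$ at every corner.

That event is determined by the encodings of at most $\Delta M$ stars per player and of two unstarred inputs for each player in $J_i$. Player $i$ contributes only stars. Thus none of the relevant values of $\Psi$ depends on the unstarred inputs. By Lemma D.1, $P$ is a constant up to $o(1)$, and (4) gives (8).

Fix $\varepsilon_2>0$. In contexts where Lemma C.2 applies with accuracy $\varepsilon_2$, let $g_a$ be the model of $\nu_af_i$. In the other contexts let $g_a=0$. By (8), these have probability $o(1)$ for every value of the other shares. The function $g_a$ does not depend on $(x_i,s_i)$. The test $T=1$ gives $\mathbb Eg_a\ge m_a-\varepsilon_2-o(1)$.

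**Step 3: replacing the factors.** For $h\in E$ we have

$$0=\mathbb E\Big[\nu_hf_k\prod_{i\le r}\nu_{h_i}f_i\Big]\approx\mathbb E\Big[\nu_hg_{h_k}\prod_{i\le r}\nu_{h_i}f_i\Big]\approx\mathbb E\Big[g_{h_k}\prod_{i\le r}\nu_{h_i}f_i\Big]\approx\mathbb E\prod_{i\le k}g_{h_i}.$$

The weights $\nu$ depend on distinct blocks, so any product of them has mean $1+o(1)$. The three errors are as follows.

1. Fix $x$ of nonzero weight. Then $\Psi(x)=h_k$ by (E2). Since $f_i$ does not depend on $s_i$, (3) and (6) bound the error by $\varepsilon_1+o(1)$.
2. Expand by (7), and fix everything except block $k$. The factor $f_i\mathbf 1[\kappa_{h_i}=v_i]$ does not depend on $x^k_i$. By (3) and (4), the error is $o(1)$.
3. Expand by (7), and replace $\nu_{h_i}f_i$ by $g_{h_i}$ for $i=1,\dots,r$ in turn. At turn $i$, fix everything except $z=(x^i_j,s_j)_{j\in J_i}$. The other weights become constants. The factors belonging to $j\in J_i$ do not depend on $z_j$, so together with $\mathbf 1[\kappa_{h_i}=v_i]$ they form a test. The total error is at most $rB\varepsilon_2+o(1)$.

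This proves the second part of (5), with $\zeta=\varepsilon_1+rB\varepsilon_2+o(1)$.

Repeat the three approximations with $f_i$ and $g_{h_i}$ replaced by 1 for all $i\le r$, using (8) in the last one. The first expectation is now $m_{h_k}+o(1)$, by Lemma D.1 with lists of length one. The last is $\mathbb Eg_{h_k}$. Every vertex of $V_k$ lies in an edge, so the proof of (5) is complete.

### D.3 Concluding the Proof

Sample $(\xi,x,s)$, and then keep each vertex $a$ independently with probability $g_a$. Take all vertices that were not kept, and one vertex from each edge that was kept entirely. This is a cover of $H$. By (5), its expected size is at most the cost of the deletion set plus $(\zeta+o(1))(|V|+|E|)$.

We have $|V|\le k|E|$ and $|E|\le\Delta\tau(H)$. Choose $M$ large, then $\varepsilon_2$ small, and then $p$ large. The deletion set then costs at least $(1-\varepsilon)\tau(H)$.

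It remains to remove the costs. Replace each value of $y_i$ by $N_i$ indexed copies, and put $\Pi=\prod_iN_i$. Each face of type $i$ now has $\Pi/N_i$ copies, which we give unit cost. Copying an integral or fractional solution multiplies its cost by $\Pi$. Conversely, given a new deletion set $C$, choose one uniform index for each variable and restrict $C$ to those indices. This is an old deletion set of expected cost $|C|/\Pi$. ∎

## E Proof of Theorem 4.2

### E.1 Proof of Lemma 4.3

Let $e_1,\dots,e_k$ be asteroidal. Let $K_i$ be the component of $G-\mathrm{var}(e_i)$ that meets all the other $e_j$. For each assignment $y$ to the variables of $\mathrm{LW}_k$, define

$$\omega^y(v)=(y_i:v\notin\mathrm{var}(e_i)).$$

The restriction of $\omega^y$ to $e_i$ records exactly the $y_j$ with $j\ne i$. Let the relation of $e_i$ consist of the restrictions that record faces of $D$. Let every other relation consist of all restrictions.

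In any witness of $D'$, coordinate $i$ is constant on $K_i$. Call its value $y_i$. Each $e_j$ then uses the type-$j$ face of $y$, so $y$ is a witness of $D$. Hence integral and fractional solutions for $D$ are solutions for $D'$.

Conversely, $\omega^y$ is a witness whenever $y$ is, so it suffices to rule out deletions from other atoms. With arbitrary costs, make their tuples prohibitively expensive. With unit costs, any other endogenous atom has a variable outside each $\mathrm{var}(e_i)$, so each of its tuples determines $y$. Such a tuple destroys at most one witness of the form $\omega^y$, and a face of $y$ does the same. ∎

### E.2 Hard Hypergraphs of Bounded Degree

We need the theorem of [7] with a degree bound. For completeness we derive it, using the gap example of [6] and the method of [17].

**Lemma E.1.** Assume the UGC. For $k\ge3$ and $\varepsilon>0$ there is $\Delta$ such that approximating $\tau$ within $k/2-\varepsilon$ is NP-hard on $k$-partite $k$-uniform hypergraphs of degree at most $\Delta$.

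*Proof.* Start from a bipartite unique game with left side $U$, alphabet $[R]$, and value at least $1-\eta$ or at most $\delta$. Apply the expander degree reduction of [18] on both sides. It preserves completeness, and adds at most twice the expander's normalized second eigenvalue to the soundness. So we may assume that the game is biregular, with degree at most $d=d(\delta)$, independent of $\eta$.

Part $i$ has vertices $(i,u,S)$, with $u\in U$ and $S\subseteq[R]$. The weight is $\int_0^{2/k}\mu_p(S)\,dp$, where $\mu_p$ is the $p$-biased measure, except that $S=\emptyset$ has weight 2.

Take any $k$ game edges at one right vertex, with repetitions allowed. Let $u_i$ be their left ends and $\pi_i$ their bijections. The vertices $(i,u_i,S_i)$ form an edge when $\bigcup_i\pi_i(S_i)=[R]$. Degrees are bounded. The weights come from a fixed finite set of rationals, so cloning vertices removes them.

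*Completeness.* If all constraints at $u$ are satisfied, take the sets containing its label. Otherwise take all sets at $u$. This cover has weight at most $(2/k+3kd\eta)|U|$.

*Soundness.* Fix a small $\gamma>0$ and an inclusion-minimal cover. For each $(i,u)$, the family $A$ of sets outside the cover is closed downwards. If $A$ is empty, the cover pays at least 2 there. Otherwise let $\theta$ be the largest $p\le2/k$ with $\mu_p(A)\ge\gamma$. The cover then pays at least $(1-\gamma)(2/k-\theta)$.

Call $(i,u)$ *large* if $\theta\ge2\gamma$. In that case, Russo's formula gives $p\in[\theta-\gamma,\theta]$ at which $A$ has total influence at most $1/\gamma$. By Friedgut's theorem [19], $A$ is within $\mu_p$-measure $\gamma/(10k)$ of a family determined by a set $J$ of at most $j=j(k,\gamma)$ coordinates. Some setting of $J$ therefore gives $A$ conditional measure at least $1-1/(4k)$. By downward closure,

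$$\Pr_{S\sim\mu_p}[S\setminus J\in A]\ge1-1/(4k).$$

Let the *list* of $(i,u)$ consist of $J$ and all coordinates of influence at least $\beta=\gamma^{kj}/(4k^2j)$. Its size is at most $b=j+1/(\gamma\beta)$. Let $K$ avoid the list, with $|K|\le(k-1)j$, and add its elements to $S\setminus J$ one at a time. At most $kj$ coordinates are fixed, so each step leaves $A$ with probability at most $\beta\gamma^{-kj}$. Hence

$$\Pr[(S\setminus J)\cup K\in A]\ge1-1/(2k).\tag{9}$$

Consider $k$ game edges at one right vertex, with all families nonempty and $\sum_i\theta_i\ge1+2k\gamma$. Identify the alphabets through the $\pi_i$. The biases $p_i$ of the large indices sum to at least 1, so at least two indices are large.

Suppose their lists are pairwise disjoint. Couple sets $S_i\sim\mu_{p_i}$, coordinate by coordinate, so that they cover $[R]$. Replace each $S_i$ by $(S_i\setminus J_i)\cup\bigcup_{i'\ne i}J_{i'}$, and use $\emptyset$ for the indices that are not large. The new sets still cover $[R]$. By (9), with probability at least $1/2$ they all lie outside the cover, which is a contradiction. So two lists intersect.

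If a $\gamma$ fraction of the $k$-tuples were of this kind, some fixed pair of parts $i,i'$ would have intersecting lists for a $\gamma/k^2$ fraction. Label each left vertex at random from its $i$-list. Label each right vertex by projecting a random element of the $i'$-list of a random neighbour. This satisfies an expected fraction at least $\gamma/(k^2b^2)$ of the game, which is impossible when $\delta$ is smaller.

For every other tuple, the $k$ payments sum to at least $(1-\gamma)(1-2k\gamma)$. Averaging shows that the cover has weight at least $(1-\gamma)^2(1-2k\gamma)|U|$. Choose $\gamma$, then $\delta$, and then $\eta$ small. ∎

### E.3 Concluding the Proof

Let $k=\alpha(Q)$. Take the hypergraphs of Lemma E.1, discard isolated vertices, and apply Theorem 4.4 and Lemma 4.3. This proves the hardness statement.

By [6], there are $k$-partite $k$-uniform hypergraphs with $\tau/\tau^*$ arbitrarily close to $k/2$. The same two reductions turn them into databases for $Q$ with $\mathrm{res}/\mathrm{lp}\ge k/2-\varepsilon$, for any $\varepsilon>0$. This part uses no complexity assumption. ∎
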